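\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hu}{\hat{u}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Worst-Case Pixelwise Convergence of Local Splitting Methods
without a Rank Condition: Logarithmic in Two Dimensions,
Not Uniform in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

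\begin{document}
\maketitle

\begin{abstract}
Luke and Shefi proved linear convergence of the Proximal Alternating
Predictor-Corrector (PAPC) algorithm under a rank condition that excludes
most imaging models. We ask what can be guaranteed without it at
\emph{every pixel}, uniformly in the size of the image. We consider convex
problems with interactions of finite range, Lipschitz nonsmooth terms, and
a smooth term that is uniformly pointwise quadratically supportable at the
solution. On two-dimensional grids the ergodic PAPC iterates converge in the
maximum norm at the rate $(\log k)^{-1/2}$. No method that propagates data at
finite speed has a better rate on this class, and in three dimensions no such
method has any size-independent rate. The obstruction is already present in
total variation denoising with the standard isotropic discretization. There,
on large grids, changing the data by at most $\delta$ per pixel, and only at
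distance greater than $1/\delta$ from a given pixel, can move the solution at
that pixel by order $(\log(1/\delta))^{-3/2}$ in two dimensions and by a
constant in three.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C25, 90C31; Secondary 31C20, 65K10, 68Q25, 94A08.}

\section{Introduction}

The PAPC algorithm \cite{DST}, found earlier in \cite{LV,CHZ}, minimizes a sum
$f(x)+\sum_s g_s(A_s^Tx)$ of a smooth convex function and nonsmooth convex
terms. Luke and Shefi \cite{LS} showed that it converges linearly if $f$ is
pointwise quadratically supportable at the solution and the map
$\A y=\sum_sA_sy_s$ is injective. Their aim was to say how many digits of a
computed image are correct at each pixel. Injectivity, however, is impossible
when there are more dual than primal variables. This is the case for the total
variation of an image and for overlapping multiresolution windows. Can a
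prescribed accuracy at every pixel still be reached in a number of iterations
that does not grow with the image? Can it be read off from the pixelwise
length of a step?

The answer depends on the dimension $d$ of the grid, and we give it in three
parts. The first is positive. In Section \ref{s:model} we drop injectivity. We
assume instead that interactions have finite range, that the $g_s$ are
Lipschitz, and that quadratic supportability holds in its uniform version.
For $d=2$, Theorem \ref{t:rate} bounds the largest pixel error of the ergodic
iterate by $C(\log k)^{-1/2}$, with $C$ independent of the size of the image.
Theorem \ref{t:post} is the corresponding a posteriori estimate: a step of
length $\delta$ in the maximum norm implies an error
$O((\log(1/\delta))^{-1/2})$. For strongly convex $f$, Corollary \ref{c:last}
obtains the same rate for the last iterate after Huber smoothing.

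The second part shows that these rates cannot be improved. Theorem \ref{t:cap}
treats denoising with convex Lipschitz pair interactions on an arbitrary graph
of bounded degree. It identifies the worst-case sensitivity of one pixel to
the data, up to constants, as the square root of a capacity. It follows that
PAPC is optimal for $d=2$ among all methods that propagate data at finite
speed. On our class, accuracy $\varepsilon$ at every pixel costs
$\exp(\Theta(\varepsilon^{-2}))$ iterations in the worst case over all image
sizes. For $d=3$ and small $\varepsilon$, no number of iterations suffices for
all sizes. The dividing line is the one between recurrence and transience of
the random walk.

The third part, in Section \ref{s:examples}, concerns the Rudin--Osher--Fatemi
model \cite{ROF} with the usual isotropic forward differences \cite{Cha}. Here
the regularizer is fixed and only the data can be chosen. In the continuum,
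and for the anisotropic discretization, a comparison principle makes the
denoising map nonexpansive in the maximum norm \cite{CCCNP,CD}. Theorem
\ref{t:tv} and Corollary \ref{c:tv} show that the isotropic discretization has,
uniformly in the size of the grid, only a logarithmic modulus of continuity
for $d=2$ and none at all for $d=3$. The best size-independent pixelwise rate
of a finite-speed method lies between $(\log k)^{-3/2}$ and $(\log k)^{-1/2}$
for $d=2$, and there is no such rate for $d=3$. We do not determine the exact
exponent for this model. All lower bounds are worst-case statements with
unoptimized constants, and they say nothing about typical images. We close by
applying the positive results to multiresolution constraints.

Earlier analyses measure the error differently. For total variation denoising,
accelerated methods \cite{BT,CP} give a root mean square error $O(1/k)$ in every
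dimension, but passing to the worst pixel loses the square root of the number
of pixels. The grid-independent rates of \cite{JLLO} concern objective values
and use a nonlocal preconditioner. The linear rates in \cite{LFP,Fer,CSR} are
Euclidean and need further regularity. The closest results on locality are
\cite{RT}, which expresses sensitivities of smooth network flow problems
through random walks, and \cite{SAZ}, which proves exponential decay of
sensitivity under second-order and linear independence conditions. A different
contrast between two and three dimensions, for level sets in the continuum,
appears in \cite{IM}. We know of no earlier sharp pixelwise rate in the absence
of a rank condition or a comparison principle.

Several of our tools are classical. Cutoff arguments in the critical dimension
two are familiar from Liouville theorems such as that of \cite{BCN}, which
fails in dimension three \cite{Bar}. The logarithmic substitution in Theorem
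\ref{t:cap} is a discrete Cole--Hopf transformation. Embedded trees and random
paths are standard in the theory of electrical networks \cite{DS,LP}.

\subsection{Notation.}
The pixels form a finite set $V\subset\Z^d$. For $i\in\Z^d$ we write
$|i|=\max_l|i_l|$, and $e_1,\dots,e_d$ are the unit vectors. On $\R^V$,
$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm.
For a block vector $y=(y_s)$ we put $\|y\|_\infty=\max_s\|y_s\|$. Products of
functions on $V$ are pointwise. The map $\prox_{\sigma\varphi}$ sends $u$ to
the minimizer of $\sigma\varphi+\frac12\|\cdot-u\|^2$, and $\varphi^*$ is the
Fenchel conjugate. For $0<\delta\le1$ let
\[
 \varrho_1(\delta)=\delta^{1/4},\qquad
 \varrho_2(\delta)=\bigl(1+\log(1/\delta)\bigr)^{-1/2}.
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on
the parameters $d,r,q,\alpha,L_f,\mu,\tau,\sigma$ introduced below. They never
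depend on $V$ or on $\lambda$.

\section{The local saddle point model and the algorithm}\label{s:model}

For a finite index set $\mathcal S$ we consider the problem
\begin{equation}\tag{$\mathcal P$}\label{P}
 \min_{x\in\R^V}\ f(x)+\sum_{s\in\mathcal S}g_s(A_s^Tx).
\end{equation}

\begin{framed}
\begin{assumption}\label{a:1}$~$
\begin{enumerate}[(i)]
\item The function $f$ is convex and $\nabla f$ is $L_f$-Lipschitz. For some
$r\ge1$, each $\partial_if(x)$ depends only on the $x_j$ with $|j-i|\le r$.
\item Each $g_s:\R^{m_s}\to\R$ is convex and $\lambda$-Lipschitz.
\item Each linear map $A_s:\R^{m_s}\to\R^V$ has norm at most $\alpha$. Its
values are supported on a nonempty \emph{stencil} $T_s\subset V$ of diameter at
most $r$. Every pixel lies in at most $q$ stencils.
\item Problem \eqref{P} has a solution $\hx$.
\end{enumerate}
\end{assumption}
\end{framed}

Put $\A y=\sum_sA_sy_s$. Then $\|\A\|^2\le q\alpha^2$, and nothing is assumed
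about the rank of $\A$. Since the $g_s$ are finite, the Lagrangian
$f(x)+\ip{x,\A y}-\sum_sg_s^*(y_s)$ has a saddle point $\hu=(\hx,\hy)$:
\begin{equation}\label{e:kkt}
 \nabla f(\hx)+\A\hy=0,\qquad A_s^T\hx\in\partial g_s^*(\hy_s)
 \quad(s\in\mathcal S).
\end{equation}
We fix one. The domain of $g_s^*$ lies in the ball of radius $\lambda$, so
$\|\hy\|_\infty\le\lambda$. The second assumption is the uniform version of
\cite[Definition 2.1]{LS}. It implies that $\hx$ is unique.

\begin{framed}
\begin{assumption}\label{a:2}
There is $\mu>0$ such that
\[
 f(x)\ge f(\hx)+\ip{\nabla f(\hx),x-\hx}+\tfrac\mu2\|x-\hx\|^2
 \qquad\forall x\in\R^V.
\]
\end{assumption}
\end{framed}

We speak of a \emph{denoising problem} when $f(x)=\frac12\|x-b\|^2$, and we then
write $\hx(b)$ for the solution. In this case $L_f=\mu=1$.

\subsection{The Algorithm}

\begin{framed}
\noindent{\bf PAPC.} Choose $u^0=(x^0,y^0)$ with $\|y^0\|_\infty\le\lambda$,
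and step sizes with $0<\tau<1/L_f$, $\sigma>0$ and
$\tau\sigma\|\A\|^2\le\frac12$. For $k=1,2,\dots$ compute $u^k=(x^k,y^k)$ by
\begin{subequations}\label{e:papc}
\begin{align}
 p^k&=x^{k-1}-\tau\bigl(\nabla f(x^{k-1})+\A y^{k-1}\bigr),\\
 y_s^k&=\prox_{\sigma g_s^*}\bigl(y_s^{k-1}+\sigma A_s^Tp^k\bigr)
 \qquad(s\in\mathcal S),\label{e:dual}\\
 x^k&=x^{k-1}-\tau\bigl(\nabla f(x^{k-1})+\A y^k\bigr).
\end{align}
\end{subequations}
\end{framed}

The step sizes can be chosen independently of $V$, and
$\|y^k\|_\infty\le\lambda$ for all $k$. We set
\[
 B=\lambda+\|x^0-\hx\|_\infty .
\]
For a denoising problem with $x^0=b$, \eqref{e:kkt} gives
$B\le(1+q\alpha)\lambda$. We first record why the pixelwise question is easy
when there is a Euclidean contraction.

\begin{proposition}\label{p:trunc}
Let Assumption \ref{a:1} hold and let $k\ge1$. If
$\|x^k-\hx\|\le\theta\|u^0-\hu\|$ for every admissible $u^0$, then
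$\|x^k-\hx\|_\infty\le C\theta k^{d/2}B$.
\end{proposition}
\begin{proof}
Attach each $y_s$ to a pixel of $T_s$. In one iteration a variable is updated
from variables within distance $2r$. Hence $x^k_o$ is unchanged if we replace
$u^0$ by $\hu$ at distance greater than $2rk$ from the pixel $o$. The new
starting point is within Euclidean distance $Ck^{d/2}B$ of $\hu$.
\end{proof}

If Assumption \ref{a:2} holds and $\A^T\A\succeq\nu I$ with $\nu>0$, then
\cite[Theorem 3.1]{LS} gives the hypothesis with $\theta=Ce^{-ck}$, where $c$
also depends on $\nu$. So a uniform rank condition yields size-independent
linear convergence at every pixel, in every dimension.

Our lower bounds apply to the following class of methods.

\begin{definition}[local methods and $\ell$-pairs]
Fix $V$ and the nonsmooth terms of a denoising problem.
\begin{enumerate}[(i)]
\item A method is \emph{local with speed $R$} if its output at pixel $i$ after
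$k$ iterations depends on $b$ only through the $b_j$ with $|j-i|\le Rk$.
\item Data $b,b'$ form an \emph{$\ell$-pair} at the pixel $o$ if $b_j=b'_j$ for
$|j-o|\le\ell$ and $\|b-b'\|_\infty\le\lambda/\ell$. The \emph{gap} of the pair
is $|\hx_o(b)-\hx_o(b')|$.
\end{enumerate}
\end{definition}

PAPC started at $(b,0)$ is local with speed $2r$. The methods of
\cite{Cha,BT,CP} are local too, with any averaging and any schedule of steps
and restarts fixed in advance. Multigrid methods, global linear solves and
global line searches are not local.

\begin{proposition}\label{p:pair}
Suppose that a denoising problem satisfying Assumption \ref{a:1} has an
$\ell$-pair $b,b'$ at $o$ with gap $\varepsilon$.
\begin{enumerate}[(i)]
\item After any $k\le\ell/R$ iterations, a method with speed $R$ has error at
least $\varepsilon/2$ at $o$ for one of $b,b'$.
\item PAPC for the data $b'$ has a starting point with
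$\|u^1-u^0\|_\infty\le C\lambda/\ell$ and
$\|x^0-\hx(b')\|_\infty\ge\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (i) the two outputs at $o$ coincide. For (ii), start at a saddle point for
the data $b$. Then $p^1=x^0+\tau(b'-b)$ and
$y_s^0=\prox_{\sigma g_s^*}(y_s^0+\sigma A_s^Tx^0)$. Proximal maps are
nonexpansive, so $\|y^1-y^0\|_\infty\le C\lambda/\ell$. Finally,
$x^1=p^1-\tau\A(y^1-y^0)$.
\end{proof}

\section{Pixelwise convergence of the iterates}\label{s:conv}

Assumptions \ref{a:1} and \ref{a:2} are in force in the next three lemmas. Put
$\xi^k=x^k-\hx$ and $\eta^k=y^k-\hy$, and define
\[
 \Gamma(\xi)=\xi-\tau\bigl(\nabla f(\hx+\xi)-\nabla f(\hx)\bigr),\qquad
 \vartheta=\sqrt{1-\tau\mu/2}\in(0,1),\qquad \Lambda=2q\alpha\lambda .
\]
By \eqref{e:kkt} and \eqref{e:papc},
\begin{equation}\label{e:err}
 p^k-\hx=\Gamma(\xi^{k-1})-\tau\A\eta^{k-1},\qquad
 \xi^k=\Gamma(\xi^{k-1})-\tau\A\eta^k .
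\end{equation}
Monotonicity of $\partial g_s^*$ and \eqref{e:dual} give, for each $s$
separately,
\begin{equation}\label{e:mono}
 \sigma^{-1}\ip{\eta_s^k-\eta_s^{k-1},\eta_s^k}\le\ip{A_s\eta_s^k,p^k-\hx}.
\end{equation}
We shall add these inequalities with weights concentrated near one pixel.
A \emph{weight} is a function $\phi:\Z^d\to[0,1]$. For a weight we define
\[
 \phi_i^+=\max_{|j-i|\le r}\phi_j,\qquad
 \omega_i=\max_{|j-i|\le r}|\phi_j-\phi_i|,\qquad
 E(\phi)=\Bigl(\sum_{i\in V}\omega_i^2\Bigr)^{1/2}.
\]
We also write $\phi_s=\min_{i\in T_s}\phi_i$ and $(\Phi\eta)_s=\phi_s\eta_s$.
Norms of weights are taken over $V$.

\begin{lemma}\label{l:weights}
For every weight $\phi$, every $\xi\in\R^V$ and every $\eta$ with
$\|\eta\|_\infty\le2\lambda$,
\begin{subequations}
\begin{align}
 \|\phi\,\A\eta-\A\Phi\eta\|&\le\Lambda E(\phi),\label{e:wa}\\
 \Bigl|\ip{\A\eta,\phi^2\xi}-\sum_s\phi_s^2\ip{A_s\eta_s,\xi}\Bigr|
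 &\le2\Lambda E(\phi)\|\phi\xi\|,\label{e:wb}\\
 \|\phi\,\Gamma(\xi)\|\le\vartheta\|\phi^+\xi\|
 &\le\vartheta\|\phi\xi\|+\|\xi\|_\infty E(\phi).\label{e:wc}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
At each pixel, $\sum_s|(A_s\eta_s)_i|\le\Lambda$. For $i\in T_s$ we have
$0\le\phi_i-\phi_s\le\omega_i$ and $0\le\phi_i^2-\phi_s^2\le2\omega_i\phi_i$.
This gives \eqref{e:wa} and, by Cauchy--Schwarz, \eqref{e:wb}.

Let $v=\nabla f(\hx+\xi)-\nabla f(\hx)$. Convexity and smoothness give
$\|v\|^2\le L_f\ip{v,\xi}$. Adding Assumption \ref{a:2} to the gradient
inequality at $\hx+\xi$ gives $\ip{v,\xi}\ge\frac\mu2\|\xi\|^2$. Therefore
\[
 \|\Gamma(\xi)\|^2\le\|\xi\|^2-\tau\ip{v,\xi}\le\vartheta^2\|\xi\|^2 .
\]
For $t>0$, the values of $\Gamma(\xi)$ on $\{\phi^2>t\}$ do not change if $\xi$
is set to zero outside $\{(\phi^+)^2>t\}$. Applying the last inequality to this
truncated vector yields
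\[
 \sum_{\phi_i^2>t}\Gamma(\xi)_i^2\le\vartheta^2\sum_{(\phi_i^+)^2>t}\xi_i^2 .
\]
Integration over $t$ proves the first inequality in \eqref{e:wc}. The second
follows from $\phi^+\le\phi+\omega$.
\end{proof}

\begin{lemma}\label{l:bounded}
If $\xi=\Gamma(\xi)+w$, then $\|\xi\|_\infty\le C\|w\|_\infty$. The PAPC
iterates satisfy $\|\xi^k\|_\infty\le CB$ for all $k$.
\end{lemma}
\begin{proof}
Fix $o\in V$ and take $\psi_i=\vartheta^{|i-o|/(2r)}$. Then $\psi_o=1$,
$\|\psi\|\le C$ and $\psi^+\le\vartheta^{-1/2}\psi$. By \eqref{e:wc},
$\|\psi\,\Gamma(\xi)\|\le\vartheta^{1/2}\|\psi\xi\|$, which gives the first
claim. By \eqref{e:err} it also gives
$\|\psi\xi^k\|\le\vartheta^{1/2}\|\psi\xi^{k-1}\|+\tau\Lambda\|\psi\|$, and the
second claim follows by iteration.
\end{proof}

The next lemma is the weighted form of the usual descent inequality. Its error
term involves the oscillation of the weight but not its size.

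\begin{lemma}\label{l:step}
For every weight $\phi$ and every $k\ge1$,
\begin{equation}\label{e:step}
 \|\phi\xi^k\|^2+\frac\tau\sigma\|\Phi\eta^k\|^2\le
 \bigl(\|\phi\,\Gamma(\xi^{k-1})\|+3\tau\Lambda E(\phi)\bigr)^2
 +\frac\tau\sigma\|\Phi\eta^{k-1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $\epsilon=\tau\Lambda E(\phi)$, $U=\phi\,\Gamma(\xi^{k-1})$,
$W=\tau\phi\,\A\eta^{k-1}$ and $Y=\Phi\eta^{k-1}$. Define $W'$ and $Y'$ in the
same way from $\eta^k$. By \eqref{e:err}, $\phi(p^k-\hx)=U-W$ and
$\phi\xi^k=U-W'$. Multiply \eqref{e:mono} by $2\tau\phi_s^2$, sum over $s$, and
use \eqref{e:wb}:
\begin{align*}
 \frac\tau\sigma\bigl(\|Y'\|^2-\|Y\|^2+\|Y'-Y\|^2\bigr)
 &\le2\ip{W',U-W}+4\epsilon\|U-W\|\\
 &=\|U\|^2-\|\phi\xi^k\|^2+\|W'-W\|^2-\|W\|^2+4\epsilon\|U-W\| .
\end{align*}
Next apply \eqref{e:wa} to $y^k-y^{k-1}$. Since $\tau\sigma\|\A\|^2\le\frac12$,
\[
 \|W'-W\|^2\le\bigl(\tau\|\A\|\|Y'-Y\|+\epsilon\bigr)^2
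 \le\frac\tau\sigma\|Y'-Y\|^2+2\epsilon^2 .
\]
Moreover $4\epsilon\|W\|-\|W\|^2\le4\epsilon^2$. So the left side of
\eqref{e:step} is at most
$\|U\|^2+4\epsilon\|U\|+6\epsilon^2+\frac\tau\sigma\|Y\|^2$, which proves the
claim.
\end{proof}

\subsection{Main Results -- Size-Independent Bounds at Every Pixel}

The dimension enters through the following fact, which is verified in the
Appendix. For $d\in\{1,2\}$, $o\in V$ and $0<\delta\le1$ there is a weight with
\begin{equation}\label{e:cutoff}
 \phi_o=1,\qquad \phi_i=0\ \text{ for }|i-o|>1/\delta,\qquad
 E(\phi)^2+\delta\|\phi\|^2\le C\varrho_d(\delta)^2 .
\end{equation}

\begin{theorem}[a priori bound]\label{t:rate}
Let $d\in\{1,2\}$ and let Assumptions \ref{a:1} and \ref{a:2} hold. Then the
ergodic iterate $\bar x^k=\frac1k\sum_{t=1}^kx^t$ satisfies
\[
 \|\bar x^k-\hx\|_\infty\le
 \max_{o\in V}\Bigl(\frac1k\sum_{t=1}^k|x_o^t-\hx_o|^2\Bigr)^{1/2}
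 \le CB\,\varrho_d(1/k)\qquad\forall k\ge1 .
\]
\end{theorem}
\begin{proof}
The first inequality is Jensen's. Insert \eqref{e:wc} and Lemma \ref{l:bounded}
into \eqref{e:step}, and use
$(\vartheta a+a')^2\le\vartheta a^2+a'^2/(1-\vartheta)$. This gives
\[
 \|\phi\xi^t\|^2+\frac\tau\sigma\|\Phi\eta^t\|^2\le
 \vartheta\|\phi\xi^{t-1}\|^2+\frac\tau\sigma\|\Phi\eta^{t-1}\|^2
 +CB^2E(\phi)^2 .
\]
Now sum over $t=1,\dots,k$. Since $\sum_s\phi_s^2\le q\|\phi\|^2$, the terms
with $t=0$ are at most $CB^2\|\phi\|^2$. Hence
\[
 \frac{1-\vartheta}{k}\sum_{t=1}^k\|\phi\xi^t\|^2
 \le CB^2\Bigl(E(\phi)^2+\frac1k\|\phi\|^2\Bigr).
\]
Take the weight \eqref{e:cutoff} with $\delta=1/k$.
\end{proof}

\begin{theorem}[a posteriori bound]\label{t:post}
Let $d\in\{1,2\}$ and let Assumptions \ref{a:1} and \ref{a:2} hold. If
$\|u^k-u^{k-1}\|_\infty\le\lambda\delta$ with $0<\delta\le1$, then
$\|x^{k-1}-\hx\|_\infty\le C\lambda\,\varrho_d(\delta)$.
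\end{theorem}
\begin{proof}
Write $\xi=\xi^{k-1}$, $\eta=\eta^k$ and $w=x^{k-1}-x^k$. By \eqref{e:err},
\begin{equation}\label{e:static}
 \xi=\Gamma(\xi)-\tau\A\eta+w ,
\end{equation}
so $\|\xi\|_\infty\le C\lambda$ by Lemma \ref{l:bounded}. From
$p^k=x^k+\tau\A(y^k-y^{k-1})$ we get
$\|p^k-x^{k-1}\|_\infty\le C\lambda\delta$. Thus \eqref{e:mono} gives
$\ip{A_s\eta_s,\xi}\ge-C\lambda^2\delta$ for every $s$. Take the inner product
of \eqref{e:static} with $\phi^2\xi$, and use \eqref{e:wb} and \eqref{e:wc}:
\[
 (1-\vartheta)\|\phi\xi\|^2\le
 C\lambda\bigl(E(\phi)+\delta\|\phi\|\bigr)\|\phi\xi\|
 +C\lambda^2\delta\|\phi\|^2 .
\]
Therefore $\|\phi\xi\|^2\le C\lambda^2(E(\phi)^2+\delta\|\phi\|^2)$, and
\eqref{e:cutoff} completes the proof.
\end{proof}

We do not know whether Theorem \ref{t:rate} holds for the last iterate itself.
For strongly convex $f$ it does after Huber smoothing.

\begin{corollary}\label{c:last}
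Let $d=2$, let Assumption \ref{a:1} hold, and let $f$ be $\mu$-strongly convex.
Given $k\ge1$, put $h=k^{-1/2}/(\sigma(1+\tau q\alpha))$. Run $k$ steps of PAPC
with $g_s^*+\frac h2\|\cdot\|^2$ in place of $g_s^*$. Then
$\|x^k-\hx\|_\infty\le CB\varrho_2(1/k)$, where $\hx$ solves the original
problem.
\end{corollary}
\begin{proof}
The smoothed problem also satisfies Assumptions \ref{a:1} and \ref{a:2}. Let
$(\tilde x,\tilde y)$ be its saddle point. Then
$\tilde y_s=\prox_{\sigma g_s^*}(\tilde y_s+\sigma A_s^T\tilde x-\sigma h\tilde y_s)$.
So one step of the original iteration from $(\tilde x,\tilde y)$ moves $y$ by
at most $\sigma h\lambda$ and $x$ by at most $\tau q\alpha\sigma h\lambda$ in
the maximum norm. Theorem \ref{t:post} with $\delta=k^{-1/2}$ gives
$\|\tilde x-\hx\|_\infty\le C\lambda\varrho_2(1/k)$.

Now measure errors from $(\tilde x,\tilde y)$. For the smoothed iteration, the
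left side of \eqref{e:mono} gains the term $h\|\eta_s^k\|^2$. The proof of Lemma
\ref{l:step} with $\phi\equiv1$ then gives
\[
 \|\xi^t\|^2+\frac\tau\sigma(1+2\sigma h)\|\eta^t\|^2\le
 \vartheta^2\|\xi^{t-1}\|^2+\frac\tau\sigma\|\eta^{t-1}\|^2 .
\]
Hence Proposition \ref{p:trunc} applies with $\theta=Ce^{-c\sqrt k}$. It yields
$\|x^k-\tilde x\|_\infty\le CBke^{-c\sqrt k}\le CB\varrho_2(1/k)$.
\end{proof}

The same weights bound the effect of rounding the data, or of discarding them
outside a window.

\begin{corollary}\label{c:sens}
Consider a denoising problem satisfying Assumption \ref{a:1} with $d=2$, and
let $0<\delta\le1$. If $|b_j-b'_j|\le\lambda\delta$ whenever
$|j-o|\le1/\delta$, then $|\hx_o(b)-\hx_o(b')|\le C\lambda\varrho_2(\delta)$.
\end{corollary}
\begin{proof}
Let $(\xi,\eta)$ be the difference of saddle points for $b$ and $b'$. Then
$\xi=b-b'-\A\eta$ and $\ip{A_s\eta_s,\xi}\ge0$ for every $s$. Pairing with
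$\phi^2\xi$ and using \eqref{e:wb} gives
$\|\phi\xi\|\le\|\phi(b-b')\|+2\Lambda E(\phi)$. Now use \eqref{e:cutoff}.
\end{proof}

\subsection{Optimality -- Sensitivity and Capacity}

The weighted argument loses only a constant factor, because the best weight
can be converted into a worst problem. This is true on every graph of bounded
degree.

\begin{theorem}\label{t:cap}
Let $V$ be the vertex set of a finite connected graph with degrees at most $q$.
Let $o\in V$ and $\delta\in[0,1]^V$, and define the capacity
\begin{equation}\label{e:cap}
 \Cc=\min\Bigl\{\sum_{\text{edges }ij}(\phi_i-\phi_j)^2
 +\sum_i\delta_i^2\phi_i^2\ :\ \phi\in\R^V,\ \phi_o=1\Bigr\}.
\end{equation}
Consider the minimizer $\hx(b)$ of
$\frac12\|x-b\|^2+\sum_{\text{edges }ij}g_{ij}(x_i,x_j)$. Let $\Sigma$ be the
supremum of $|\hx_o(b)-\hx_o(b')|$ over all convex $1$-Lipschitz $g_{ij}$ and
all data with $|b_i-b_i'|\le\delta_i$ for every $i$. Then
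\[
 \frac{\Cc}{4(q+1)}\le\Sigma^2\le(16q+1)\,\Cc .
\]
The lower bound holds with $g_{ij}$ that are absolute values of linear forms.
\end{theorem}
\begin{proof}
Passing to $|\phi|$, we may choose a minimizer $\phi\ge0$ in \eqref{e:cap}.

For the upper bound let $\xi=\hx(b)-\hx(b')$. The optimality conditions give
$\xi=b-b'-\sum\eta^{ij}$. Here $\eta^{ij}$ is supported on $\{i,j\}$,
$\|\eta^{ij}\|\le2$ and $\ip{\eta^{ij},\xi}\ge0$. Label each edge so that
$\phi_i\ge\phi_j$. Then
\[
 \ip{\eta^{ij},\phi^2\xi}\ge(\phi_i^2-\phi_j^2)\eta_i^{ij}\xi_i
 \ge-4(\phi_i-\phi_j)\phi_i|\xi_i| .
\]
Pairing the equation for $\xi$ with $\phi^2\xi$ therefore gives
\[
 |\xi_o|\le\|\phi\xi\|\le\|\delta\phi\|
 +4\sqrt q\Bigl(\sum(\phi_i-\phi_j)^2\Bigr)^{1/2}\le\sqrt{(16q+1)\Cc}.
\]

For the lower bound we use the Euler--Lagrange equation
\begin{equation}\label{e:el}
 \sum_{j\sim i}(\phi_i-\phi_j)+\delta_i^2\phi_i=\Cc\,\mathbf 1_{i=o}.
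\end{equation}
The value at $o$ is found by multiplying by $\phi_i$ and summing. A zero of
$\phi$ would spread to its neighbors, so $\phi>0$. Equation \eqref{e:el} also
gives $\phi_j/\phi_i\le q+1$ for all neighbors $i,j$. Put
\[
 P_{ij}=\log(\phi_i/\phi_j)=-P_{ji},\qquad \chi(P)=e^{-P}-1+P .
\]
Since $\chi''(P)\ge1/(q+1)$ for $P\le\log(q+1)$, we have
$\chi(P_{ij})\ge P_{ij}^2/(2q+2)$. Define $z\ge0$ by
\[
 z_i^2=\sum_{j\sim i}\chi(P_{ij})+\delta_i^2+\Cc\,\mathbf 1_{i=o}.
\]
Dividing \eqref{e:el} by $\phi_i$ shows that
\begin{equation}\label{e:ric}
 \sum_{j\sim i}P_{ij}=z_i^2-2\delta_i^2 .
\end{equation}
Let $N=2\sqrt{q+1}$. If $P_{ij}\ne0$, then $z_i,z_j>0$. In that case let
$a^{ij}\in\R^V$ have the entries $P_{ij}/(Nz_i)$ at $i$ and $P_{ji}/(Nz_j)$ at
$j$, and zeros elsewhere. Otherwise let $a^{ij}=0$. Then $\|a^{ij}\|\le1$ and
$\ip{a^{ij},z}=0$. Take
\[
 g_{ij}=|\ip{a^{ij},\cdot}|,\qquad b=z/N,\qquad
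 b'=\sum_{\text{edges }ij}a^{ij}.
\]
The objective for $b$ vanishes at $b$, so $\hx(b)=z/N$. The vector $b'$ is a
subgradient of $\sum g_{ij}$ at $0$, so $\hx(b')=0$. If $z_i=0$, then
$b_i=b_i'=0$. Otherwise \eqref{e:ric} and $z_i\ge\delta_i$ give
$0\le b_i-b_i'=2\delta_i^2/(Nz_i)\le\delta_i$. Hence
$\Sigma\ge z_o/N\ge\sqrt{\Cc}/N$.
\end{proof}

\begin{corollary}\label{c:opt}
Let $d\in\{2,3\}$ and $\lambda>0$, and let $\ell\ge2$ be an integer. On
$V=\{i:|i|\le2\ell\}$ there is a denoising problem satisfying Assumption
\ref{a:1}, with $r=\alpha=1$ and $q=2d$, that has an $\ell$-pair with gap at
least
\[
 c\lambda(\log\ell)^{-1/2}\quad(d=2),\qquad\qquad c\lambda\quad(d=3).
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{t:cap} to the nearest-neighbor graph with $o=0$, taking
$\delta_i=0$ for $|i|\le\ell$ and $\delta_i=1/\ell$ otherwise. The Appendix
shows that $\Cc\ge c/\log\ell$ for $d=2$ and $\Cc\ge c$ for $d=3$. Multiply the
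data and the $g_{ij}$ by $\lambda$.
\end{proof}

Combine this with Proposition \ref{p:pair}. For $d=2$, no local method improves
the order of Theorem \ref{t:rate}, and the modulus in Theorem \ref{t:post} has
the optimal order. For $d=3$, both theorems fail if $\varrho_d$ is replaced by
any function that tends to zero.

\section{Imaging Examples}\label{s:examples}

The regularizer in Theorem \ref{t:cap} varies from edge to edge. We now show
that isotropic total variation exhibits the same phenomenon, and then turn to
multiresolution constraints.

\subsection{Total Variation -- The Isotropic Discretization}

Let $V$ be a box in $\Z^d$ and let
$(\nabla x)_i=(x_{i+e_l}-x_i)_{l=1}^d$, where differences that leave the box are
set to zero. The model is
\begin{equation}\label{e:rof}
 \min_{x\in\R^V}\ \tfrac12\|x-b\|^2+\lambda\sum_{i\in V}\|(\nabla x)_i\| .
\end{equation}
Its stencils are $T_i=\{i,i+e_1,\dots,i+e_d\}$, intersected with $V$.
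Assumptions \ref{a:1} and \ref{a:2} hold with $r=1$, $q=d+1$ and
$\alpha=\sqrt{d+1}$.

\begin{theorem}\label{t:tv}
There are absolute constants $c,C>0$ with the following property. Let
$d\in\{2,3\}$ and $\ell\ge2$, and let the box $V$ contain
$\{i:|i-o|\le C\ell\}$. Then \eqref{e:rof} has an $\ell$-pair $b,b'$ at $o$,
with $\|b\|_\infty,\|b'\|_\infty\le(2d+1)\lambda$, whose gap is at least
\[
 c\lambda(\log\ell)^{-3/2}\quad(d=2),\qquad\qquad c\lambda\quad(d=3).
\]
\end{theorem}

The idea is that a stencil carrying the three values $2a$, $a$ and $0$ acts as
a lever that doubles a displacement. Because the Euclidean ball is curved, the
lever has a loss, but this loss is quadratic in the force it transmits. We
connect many lightly loaded levers in a tree.

\begin{proof}
By scaling we may take $\lambda=1$. Put $K=\lceil\log_2\ell\rceil$. We work on
$\Z^d$ with finitely supported functions, and translate at the end.

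\medskip\noindent\emph{Step 1. Reduction.}
Suppose that $z:\Z^d\to[0,1]$ and $\eta:\Z^d\to\R^d$ satisfy
\begin{equation}\label{e:adm}
 \|\eta_i\|\le2,\qquad
 2\ip{\eta_i,(\nabla z)_i}\ge\|\eta_i\|^2\,\|(\nabla z)_i\|\qquad\forall i .
\end{equation}
Let $y_i=(\nabla z)_i/\|(\nabla z)_i\|$ where $(\nabla z)_i\neq0$, and
$y_i=\eta_i/2$ elsewhere. Let $y'=y-\eta$. By \eqref{e:adm}, all $y_i$ and
$y_i'$ lie in the unit ball. Thus $y_i$ is a subgradient of the norm at
$(\nabla z)_i$, and $y_i'$ is a subgradient at $0$. Define
\[
 b=z+\nabla^Ty,\qquad b'=\nabla^Ty' .
\]
On any box containing a neighborhood of the supports, the optimality conditions
give $\hx(b)=z$ and $\hx(b')=0$. Both data are bounded by $2d+1$, and
\begin{equation}\label{e:diff}
 b-b'=z+\nabla^T\eta .
\end{equation}
It remains to make \eqref{e:diff} small, and zero near $o$, while $z_o$ is
large.

\medskip\noindent\emph{Step 2. A tree in the lattice.}
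We call the second coordinate the height. A \emph{row} at height $h$ consists
of $m$ loose path ends at the points $(2j,h)$, $1\le j\le m$. Given a set of
ends to be forked, a \emph{move} produces a new row at height $h'=h+m+1$. Each
forked end has two successors, every other end has one, and the order is
preserved. Let $j'\ge j$ be the number of the first successor of end $j$. Put
$c_j=2j'+1$ if $j$ is forked and $c_j=2j'$ otherwise, and continue end $j$ along
\[
 (2j,h)\ \to\ (2j,h'-j)\ \to\ (c_j,h'-j)\ \to\ (c_j,h').
\]
At a fork, add the two unit edges from $(c_j,h')$ to $(c_j\pm1,h')$. A fork
thus has a lower, a left and a right arm.

These paths are vertex-disjoint. Indeed, let $j<l$. Up to height $h'-l$, path
$j$ is in column $2j$ and path $l$ is in columns at least $2l$. Above that
height, path $j$ is in columns at most $c_j$ and path $l$ is in column
$c_l>c_j$. The added edges end at distinct points of the new row. Each path has
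length $O(m)$ and begins with a vertical edge.

Each end is labeled \emph{live} or \emph{ground}, and certain forks are called
\emph{levers}. At a lever, the left successor is ground and the right successor
is live. All other successors inherit their label. Start with a lever at
$(3,0)$ that has no lower arm, so that the first row consists of $(2,0)$ and
$(4,0)$. For $k=0,\dots,K-1$, round $k$ consists of the following moves.
\begin{enumerate}[(a)]
\item Fork every live end.
\item If $d=3$, fork every end in the direction of the third coordinate.
\item Fork every live end, and declare these forks to be levers.
\end{enumerate}
For $d=3$ we start in the plane $i_3=2$. Round $k$ then begins with identical
rows in the planes $i_3=2,4,\dots,2^{k+1}$. Moves (a) and (c) are made in every
occupied plane of this kind. Move (b) is made in every occupied plane
$i_1=2j$, with $i_3$ as the horizontal coordinate, and it doubles the number of
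rows.

At the start of round $k$, a row has $2^k$ live and $2^{k+1}-1$ ground ends. So
all paths in that round have length $O(2^k)$. After the last round, extend
every end upward by $2^K$ edges. The resulting tree has diameter $O(2^K)$.

\medskip\noindent\emph{Step 3. Cutting the tree into wires.}
Magnify the tree by the factor $10$, and let $o$ be the position of the first
lever. At every lever $v$, delete the edge $\{v,v+e_1\}$ and raise the left arm
by one unit. That arm now runs from $v+e_2$ to $v+e_2-10e_1$ and continues
upward from there. The tree falls into connected pieces, which we call
\emph{wires}. We do not count the isolated point $o$ as a wire.

Each lever starts a ground wire at $v+e_2$ and a live wire at $v+e_1$. The live
wire started by $o$ has generation $0$, and those started in round $k$ have
generation $k+1$. A live wire of generation $k<K$ ends in the lower arms of
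$2^{d-1}$ levers. Every other wire contains at least one of the final vertical
extensions.

The \emph{stencils of a wire} $Q$ are the $T_i$ for which some edge
$\{i,i+e_l\}$ belongs to $Q$. Let $H(Q)$ be their union. We claim that the sets
$H(Q)$ are pairwise disjoint. Magnified unit edges without a common endpoint
are at distance at least $9$, also after the raising. Those with a common
endpoint belong to the same wire unless that endpoint is a lever. So it
suffices to check the three arms of a lever, which we translate to $v=0$. Their
stencils, with $t\ge1$, are
\begin{align*}
 \text{lower arm:}\quad&T_{-te_2}\subset\{i_2\le-1\}\cup\{0\},\\
 \text{right arm:}\quad&T_{te_1}\subset\{i_1\ge1,\ i_2\ge0\},\\
 \text{left arm:}\quad&T_{e_2-te_1}\subset\{i_1\le-1,\ i_2\ge1\}\cup\{e_2\}.
\end{align*}
The three sets on the right are disjoint, which proves the claim. The list also
shows that $T_v$ is not a stencil of any wire, and that neither $o$ nor, for
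$d=3$, the point $v+e_3$ lies in any $H(Q)$. Finally, there is an absolute
constant $C_0$ such that $H(Q)$ has at most $C_02^k$ points for every live wire
of generation $k$.

\medskip\noindent\emph{Step 4. The function $z$, and $\eta$ at the levers.}
Let $M=K$ for $d=2$ and $M=1$ for $d=3$. Put
\[
 \gamma=\frac1{2C_0+144},\qquad a=\frac{\gamma^2}{M^2},\qquad
 \varepsilon=\frac{\gamma^2}{M^{3/2}} .
\]
Define $z_o=\varepsilon$, and $z=2^{-k}a$ on $H(Q)$ for each live wire $Q$ of
generation $k$. Put $z=0$ everywhere else. The sum $Z(Q)$ of $z$ over $H(Q)$ is
at most $C_0a$.

We assign a number $I_v$ to each lever and a number $F(Q)$ to each live wire.
Let $I_o=\varepsilon$, and let $F=\gamma/M$ for the wire of generation $0$. If
a lever $v$ ends the live wire $Q$ and starts the live wire $Q'$, put
\begin{equation}\label{e:rec}
 I_v=\frac{F(Q)+Z(Q)}{2^{d-1}},\qquad t=2I_v,\qquad F(Q')=t+16t^2 .
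\end{equation}
These numbers stay small. For $d=2$ we claim that $F\le\gamma(K+k)/K^2$ in
generation $k\le K$. If this holds for $Q$, then $t\le3\gamma/K$, and
\[
 F(Q')\le F(Q)+(C_0+144)\gamma^2/K^2\le F(Q)+\gamma/K^2 .
\]
For $d=3$ we claim that $F\le\gamma$. If this holds for $Q$, then
$t\le\frac12(\gamma+C_0\gamma^2)\le\frac34\gamma$, and
$F(Q')\le\frac34\gamma+9\gamma^2\le\gamma$. In both dimensions, therefore,
\begin{equation}\label{e:small}
 F(Q)+Z(Q)\le3\gamma,\qquad t\le3\gamma\le\tfrac1{16}.
\end{equation}

Let $v$ be a lever that starts the live wire $Q'$, and write $F=F(Q')$. Define
\[
 \eta_v=Fe_1-(F-I_v)e_2 .
\]
We check \eqref{e:adm} at $v$. Since $0\le I_v\le F$, we have
$\|\eta_v\|^2\le2F^2\le4$. Next, $0\le z_{v+e_1}\le z_v$, and $z$ vanishes at
the remaining points of $T_v$. Hence $\|(\nabla z)_v\|\le2z_v$ and
\[
 \ip{\eta_v,(\nabla z)_v}=F(z_{v+e_1}-z_v)+(F-I_v)z_v=Fz_{v+e_1}-I_vz_v .
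\]
So it suffices to show that
\begin{equation}\label{e:lever}
 Fz_{v+e_1}\ge(I_v+2F^2)\,z_v .
\end{equation}
For $v\neq o$ we have $z_v=2z_{v+e_1}$, and \eqref{e:lever} reads
$F\ge t+4F^2$. This holds because $F=t+16t^2\le2t$. For $v=o$ it reads
$\gamma^3M^{-3}\ge\gamma^4M^{-3}+2\gamma^4M^{-7/2}$, which holds because
$\gamma\le\frac13$.

\medskip\noindent\emph{Step 5. The field $\eta$ along the wires.}
Let $\eta^{\rm lev}$ be the field just defined, extended by zero, and put
$w=z+\nabla^T\eta^{\rm lev}$. The lever $v$ contributes $-I_v$ at $v$, then $F$
at $v+e_1$, and $-(F-I_v)$ at $v+e_2$. Thus $w_o=0$, and $w$ is supported in
the union of the sets $H(Q)$.

If $Q$ is a live wire of generation $k<K$, the sum of $w$ over $H(Q)$ is zero
by \eqref{e:rec}. The sum of $|w|$ is at most $6\gamma$ by \eqref{e:small}. For
every other wire $Q$, the sum of $|w|$ over $H(Q)$ is at most $3\gamma$. For
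each such wire, choose one of its final extensions, and spread the sum of $w$
over $H(Q)$ evenly on the top $2^K$ points of that extension. This defines a
function $\pi$, zero at all other points, with
\[
 \|\pi\|_\infty\le3\gamma2^{-K}\le1/\ell,\qquad
 \pi_i=0\ \text{ for }|i-o|\le2^K .
\]
On every $H(Q)$, the function $\pi-w$ has sum zero and absolute sum at most
$6\gamma$.

The edges $\{i,i+e_l\}$, where $T_i$ is a stencil of $Q$ and $1\le l\le d$, form
a connected graph on $H(Q)$. On a spanning tree of this graph, the equation
$\nabla^T\eta^Q=(\pi-w)\mathbf 1_{H(Q)}$ has a solution. Its value on an edge
is, up to sign, the sum of $\pi-w$ on one side of that edge, and so is at most
$3\gamma$ in absolute value. The field $\eta^Q$ is supported on points $i$ for
which $T_i$ is a stencil of $Q$. At these points $(\nabla z)_i=0$ and
$\|\eta_i^Q\|\le3\sqrt3\,\gamma\le2$.

The fields $\eta^{\rm lev}$ and $\eta^Q$ have pairwise disjoint supports. Their
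sum $\eta$ therefore satisfies \eqref{e:adm}, and $z+\nabla^T\eta=\pi$. By Step
1 we obtain an $\ell$-pair with gap $z_o=\gamma^2M^{-3/2}$, supported within
distance $O(2^K)=O(\ell)$ of $o$.
\end{proof}

\begin{corollary}\label{c:tv}
For the model \eqref{e:rof}, the following hold with absolute constants.
\begin{enumerate}[(i)]
\item Let $\Omega_d(\delta)$ be the supremum of $\|\hx(b)-\hx(b')\|_\infty$ over
all boxes and all data with $\|b-b'\|_\infty\le\lambda\delta$. For
$0<\delta\le1$,
\[
 c\lambda\varrho_2(\delta)^3\le\Omega_2(\delta)\le C\lambda\varrho_2(\delta),
 \qquad \Omega_3(\delta)\ge c\lambda .
\]
\item Let $\mathcal E_d(k)$ be the least maximum norm error that a method with
speed $R\ge2$ can guarantee after $k$ iterations, over all boxes and all data
with $\|b\|_\infty\le(2d+1)\lambda$. For $k\ge2$,
\[
 \frac{c\lambda}{(\log Rk)^{3/2}}\le\mathcal E_2(k)\le
 \frac{C\lambda}{(\log k)^{1/2}},\qquad \mathcal E_3(k)\ge c\lambda .
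\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Corollary \ref{c:sens} and Theorem \ref{t:rate} with
$u^0=(b,0)$. For the lower bounds use Theorem \ref{t:tv}, with $\ell=2/\delta$
in (i), and with $\ell=Rk$ and Proposition \ref{p:pair} in (ii).
\end{proof}

The examples fit in boxes of side $O(\ell)$. On large $n\times n\times n$
volumes, a local method therefore needs $\Omega(n/R)$ iterations in the worst
case to reach even a small fixed multiple of $\lambda$ at every voxel. Part (i)
is a property of the model, so it also limits nonlocal methods that work with
rounded data.

\subsection{Statistical Multiresolution Constraints}

The denoising form of the multiresolution problem in \cite{FMM,LS} is
\begin{equation}\label{e:smre}
 \min f(x)\quad\text{subject to}\quad
 |\ip{w_s,x-b}|\le\kappa_s\qquad(s\in\mathcal S),
\end{equation}
where $0<\kappa_-\le\kappa_s\le\kappa_+$. We assume that $f$ satisfies
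Assumption \ref{a:1}(i) and that the vectors $A_s=w_s$ satisfy Assumption
\ref{a:1}(iii), so that the windows have bounded size. We also assume that the
indicator vector of every pixel is among the $w_s$. Hard constraints violate
Assumption \ref{a:1}(ii). However, they admit an exact penalty whose parameter
does not grow with the image.

\begin{proposition}\label{p:smre}
Let $\hx$ solve \eqref{e:smre} and let $G\ge\|\nabla f(\hx)\|_\infty$ be
positive. Every Lagrange multiplier satisfies $\|\hy\|_\infty\le C_1G$, where
$C_1$ depends only on $d,r,\alpha$ and $\kappa_+/\kappa_-$.

Suppose also that Assumption \ref{a:2} holds and that $\lambda\ge C_1G$. Then
$\hx$ is the unique solution of \eqref{P} with
$g_s(t)=\lambda\dist\bigl(t-\ip{w_s,b},[-\kappa_s,\kappa_s]\bigr)$. For
$d\le2$, Theorems \ref{t:rate} and \ref{t:post} apply to this problem.
\end{proposition}
\begin{proof}
Multipliers exist because the constraints are affine. Put $v=\hx-b$. Then
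$\|v\|_\infty\le\kappa_+$, $\nabla f(\hx)+\sum_s\hy_sw_s=0$ and
$\hy_s\ip{w_s,v}=\kappa_s|\hy_s|$. Fix $o\in V$ and let
\[
 \beta=\frac{\kappa_-}{2\kappa_+\alpha(r+1)^{d/2}},\qquad
 \psi_i=(1+\beta)^{-|i-o|/r}.
\]
On $T_s$ we have $0\le\psi_i-\psi_s\le\beta\psi_s$, so
$|\ip{w_s,\psi v}-\psi_s\ip{w_s,v}|\le\frac12\kappa_-\psi_s$. Pairing the
stationarity equation with $\psi v$ gives
\[
 \frac{\kappa_-}2\sum_s\psi_s|\hy_s|\le\sum_s\hy_s\ip{w_s,\psi v}
 =-\ip{\nabla f(\hx),\psi v}\le G\kappa_+\sum_{i\in\Z^d}\psi_i .
\]
If $o\in T_s$, then $\psi_s\ge1/(1+\beta)$. Since $o$ is arbitrary, the first
claim follows.

At a feasible point, $\partial g_s$ is the normal cone of the constraint
interval intersected with $[-\lambda,\lambda]$. So $(\hx,\hy)$ satisfies
\eqref{e:kkt} when $\lambda\ge C_1G$, and Assumption \ref{a:2} gives uniqueness.
\end{proof}

In the algorithm, the penalty amounts to clipping each dual variable to
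$[-\lambda,\lambda]$. The proposition covers, for example,
$f(x)=\frac12\|\nabla x\|^2+\frac\mu2\|x\|^2$ with fixed $\mu>0$ and
$G=(4d+\mu)(\|b\|_\infty+\kappa_+)$, however redundant the windows are. It does
not give size-independent bounds for the pure Dirichlet or Huber objectives of
\cite{LS}, which have no size-independent constant $\mu$.

\appendix
\section{Appendix}

We verify the two standard lattice estimates used above.

\medskip\noindent\emph{The weights in \eqref{e:cutoff}.}
Translate so that $o=0$. For $d=1$ take $\ell=\delta^{-1/2}$ and
$\phi_i=\max\{0,1-|i|/\ell\}$. Then $E(\phi)^2\le C/\ell$ and
$\|\phi\|^2\le C\ell$. For $d=2$ take $\ell=\delta^{-1/4}$ and
\[
 \phi_i=\max\Bigl\{0,\,1-\frac{\log(1+|i|)}{\log(1+\ell)}\Bigr\}.
\]
Then $\omega_i\le C/((1+|i|)\log(1+\ell))$, and $\omega_i=0$ for $|i|>\ell+r$.
There are $O(1+t)$ points with $|i|=t$, so $E(\phi)^2\le C/\log(1+\ell)$.
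Moreover $\delta\|\phi\|^2\le C\delta^{1/2}$. In both cases \eqref{e:cutoff}
follows.

\medskip\noindent\emph{The capacity in Corollary \ref{c:opt}.}
We use the method of random paths \cite{LP}. Choose $j$ uniformly in
$S=\{j:\ell<|j|\le2\ell\}$. Join $0$ to $j$ by a coordinatewise monotone lattice
path that stays within a bounded distance of the segment $[0,j]$. An edge at
distance $t$ from $0$ can be used only if $j$ lies in a cone of aperture
$O(1/(1+t))$. It is therefore used with probability $O((1+t)^{1-d})$, and there
are $O((1+t)^{d-1})$ such edges.

If $\phi_0=1$, then $1$ is at most $|\phi_j|$ plus the variation of $\phi$ along
the path. Take expectations and apply Cauchy--Schwarz, recalling that
$\delta_j=1/\ell$ on $S$. For the minimizer in \eqref{e:cap} this gives
\[
 1\le\Bigl(C\sum_{t=0}^{2\ell}(1+t)^{1-d}+\frac{\ell^2}{\#S}\Bigr)\,\Cc .
\]
The bracket is $O(\log\ell)$ for $d=2$ and $O(1)$ for $d=3$.

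\end{document}
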